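# Weighted Sums Are the Only Consistent Multi-Task Losses Unless Tasks Share a Quadratic Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint loss for several estimation tasks is consistent if, under every data distribution, it is minimized where the tasks' own losses are. Weighted sums are consistent. Whether anything else is, the separability question of property elicitation, has so far been studied for scalar tasks. We answer it for tasks with at least two parameters, analytic risks, and Hessians that vary freely with the data. The joint loss is allowed to be discontinuous. Two tasks can be coupled exactly when, after reparameterization, each loss is a quadratic divided by an affine function and the quadratic parts agree. For any number of tasks, this relation defines a graph. Every consistent loss splits over its components, and a component with $g$ tasks contributes an explicit family with $g(g+1)/2$ parameters. The classification contains covariance-weighted least squares as well as couplings with parameter-dependent weights, including couplings of two tasks that exist only in the presence of a third.

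## 1. Introduction

Training several models together requires a single objective. The usual choice is a weighted sum of the task losses, which preserves each task's population minimizer even under misspecification. For linear regressions on common covariates there are more choices, since the residual vector can be weighted by any positive definite matrix without moving the minimizer (Zellner, 1962). We ask which other tasks allow such cross terms.

This is the *separability* question of Frongillo & Kash (2015). Fissler & Ziegel (2016) form weighted sums for tasks of arbitrary dimension and ask when these are the only consistent losses. The question is also part of an open problem of Frongillo et al. (2016), to determine which losses elicit a given statistic. The existing answers concern scalar tasks. Ratios of expectations with a common denominator can be coupled, and Frongillo & Kash conjectured that nothing else can, up to reparameterization. Quantiles and expectiles cannot be coupled by smooth losses. Matrix-weighted least squares already shows that vector-valued tasks need a different answer.

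**Table 1.** Scope of characterization results for joint losses.

| Theory | Beyond ratios of expectations | Vector tasks with varying curvature | No smoothness of the joint loss | Necessary and sufficient separability criterion |
|---|:-:|:-:|:-:|:-:|
| Frongillo & Kash (2015) | ✗ | ✗ | ✓ | ✗ |
| Fissler & Ziegel (2016) | ✓ | ✗ | ✗ | ✗ |
| This paper, under (A1)–(A3) | ✓ | ✓ | ✓ | ✓ |

Our results go beyond earlier work in three ways (Table 1).

1. We derive smoothness of the joint loss instead of assuming it (Theorem 1).
2. We determine what happens when the curvatures of different tasks cannot be varied separately, a case that the known separability theorem excludes by assumption. The losses are then forced to be quadratic over affine (Theorem 2).
3. We list all consistent and all strictly consistent losses, for any number of tasks (Theorem 3).

## 2. Related Work

### 2.1 Consistent Losses

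Consistent losses for expectations are Bregman losses (Savage, 1971), and Frongillo & Kash (2015) extended this to vectors of ratios of expectations. Osband (1985) showed that the gradient of a consistent loss is a matrix multiple of an identification function. The closest work is Fissler & Ziegel (2016), who combine this principle with the symmetry of mixed derivatives. Our proof starts from the same two steps. Dimitriadis et al. (2020) show that a shortage of consistent losses can make M-estimators inefficient, and note that loss classes have had to be found case by case.

### 2.2 Rigidity from Derivative Identities

Differentiating a second-order identity along another block of variables, and then using linear independence of first and second derivatives, is a technique from nonlinear ICA (Hyvärinen et al., 2019; Yao et al., 2022). Our condition (A3) is of that type. In geometric terms, Osband's matrix is a commuting Codazzi tensor (Dajczer & Tojeiro, 2003), and Theorem 2 recovers a submanifold from its second fundamental form, in the spirit of Griffiths & Harris (1979). The weights in Theorem 3 resemble the stress matrices of low-rank matrix completion (Singer & Cucuringu, 2010). No theorem from these works is needed below.

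## 3. Problem Formulation

### 3.1 Tasks

Let $\mathcal P$ be a convex set of distributions, and let $W$ be the space of linear functionals on $\operatorname{span}\mathcal P$. We identify a loss with its risk $L(\theta,p)$, which is assumed finite, so that $L(\theta)\in W$. A loss is smooth or analytic if $L(\cdot,p)$ is so for every $p$. A *constant* is an element of $W$ that does not depend on $\theta$.

There are $k$ tasks $L_i:\Theta_i\to W$, where $\Theta_i\subset\mathbb R^{d_i}$ is open and connected and $d_i\ge2$. Put

$$\Theta=\prod_i\Theta_i,\qquad L_+(\theta)=\sum_iL_i(\theta_i),\qquad \mathcal P_\theta=\{p\in\mathcal P:\nabla L_+(\theta,p)=0\}.$$

A *box* is a product of nonempty connected open subsets of the $\Theta_i$. We assume the following throughout.

- **(A1)** Each $L_i$ is analytic. For $p\in\mathcal P$, any stationary point of $L_i(\cdot,p)$ is its unique minimizer and has a positive definite Hessian.
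- **(A2)** For every $\theta$, the origin is an interior point of $\{\nabla L_+(\theta,p):p\in\mathcal P\}$.
- **(A3)** For every $\theta$ and each single task $i$, the first partial derivatives of all tasks, together with $\partial_a\partial_bL_i$ for $a\le b$, are linearly independent in $W$.

**Remark 1.** (A2) is the richness assumption (V1) of Fissler & Ziegel. (A3) says that the Hessians $\nabla^2L_i(\theta_i,p)$, $p\in\mathcal P_\theta$, span all symmetric matrices. It does not restrict how the Hessians of different tasks are related. All three assumptions pass to subfamilies of tasks and to boxes.

### 3.2 Consistency and Shared Designs

**Definition 1 (Consistency).** A map $L:\Theta\to W$ is *consistent* if $L(\theta,p)\le L(\theta',p)$ for all $\theta,\theta'\in\Theta$ and $p\in\mathcal P_\theta$. It is *strictly consistent* if equality forces $\theta'=\theta$. It is *separable* if it is a sum of functions of the individual $\theta_i$.

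**Definition 2 (Design).** A $W$-valued quadratic form $\Sigma$ on $\mathbb R^{d_i}$ is a *design* of task $i$ if

$$L_i=\frac{\Sigma(x)+b(x)+c}{\ell(x)}. \tag{1}$$

Here $x=x(\theta_i)$ is a diffeomorphism onto an open set, $b$ is linear and $W$-valued, $c\in W$, and $\ell$ is a real affine function, positive on that set. The *design graph* joins two tasks if they have a common design.

For least squares on covariates $\mathsf x$, the denominator is $1$ and $\Sigma(\theta)=(\theta\cdot\mathsf x)^2$.

## 4. Theory

We first show that consistent losses are smooth and form a finite-dimensional family. We then identify the tasks that can interact, and finally construct all interactions. Proofs are in the supplement.

### 4.1 Regularity of Consistent Losses

**Theorem 1 (Automatic Smoothness).** *Every consistent loss $L$ is smooth. For any one $\theta$ and $p\in\mathcal P_\theta$, the matrix $\nabla^2L(\theta,p)$ determines $L$ up to a constant.*

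Both conclusions fail for scalar tasks, whose consistent losses contain a free function and may jump.

### 4.2 Rigidity of Locked Curvature

Call tasks $i$ and $j$ *locked* at $\theta$ if there is an invertible matrix $C$ with

$$\nabla^2L_i(\theta_i,p)=C^\top\nabla^2L_j(\theta_j,p)\,C\qquad\text{for all }p\in\mathcal P_\theta. \tag{2}$$

The proof of Theorem 1 shows that only locked tasks can have cross terms.

**Theorem 2 (Locking Forces Shared Designs).** *If all pairs of tasks are locked at every point of some box, then the design graph is connected.*

The graph need not be complete. Condition (2) fixes the minimizers of all tasks, so two tasks can be locked through the first-order conditions of a third.

### 4.3 Classification of Consistent Losses

We write $zz'\in\operatorname{Sym}^2V$ for the symmetric product of $z,z'\in V$.

**Proposition 1 (Common Quadratic Representation).** *Let $G$ be a component of the design graph with $g\ge2$ tasks, of common dimension $d$. There are a space $V$ of dimension $d+g$, a linear map $M:\operatorname{Sym}^2V\to W$, and analytic maps $z_i:\Theta_i\to V$ with $L_i=M(z_i^2)$ for $i\in G$. Put*

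$$K(\theta)=\operatorname{span}\{z_i(\theta_i):i\in G\},\qquad N=\operatorname{span}\{z_i(\theta_i)^2-z_i(\theta_i')^2: i\in G,\ \theta_i,\theta_i'\in\Theta_i\}.$$

*Then for every $\theta$, each $Dz_i$ induces an isomorphism $\mathbb R^d\to V/K(\theta)$, and*

$$\operatorname{Sym}^2V=N\oplus\operatorname{Sym}^2K(\theta). \tag{3}$$

Call a symmetric $g\times g$ matrix function $S(\theta_G)$ *balanced* if $\sum_{i,j}S_{ij}z_iz_j$ is constant modulo $N$. By (3), a balanced $S$ is analytic and is determined by its value at one point, and that value is arbitrary. Define

$$L_S=\sum_{i,j\in G}S_{ij}\,M(z_iz_j).$$

The choice $S\equiv I$ gives the plain sum. For an isolated task $i$, a balanced $S$ means a real constant, and $L_S=SL_i$.

**Theorem 3 (All Consistent Losses).** *A loss $L$ is consistent if and only if*

$$L=c+\sum_GL_{S_G},$$

*where $c$ is a constant, $G$ runs over the components of the design graph, and each $S_G$ is balanced and positive semidefinite everywhere. It is strictly consistent if and only if, in addition, each $S_G$ is positive definite everywhere.*

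**Corollary 1 (Separability Criterion).** *If the design graph has no edge, the consistent losses are exactly $c+\sum_iw_iL_i$ with $w_i\ge0$. If it has an edge, then every box with compact closure in $\Theta$ carries a nonseparable, strictly consistent, analytic loss.*

**Remark 2.** Analyticity is used only to extend (1) from a small box to all of $\Theta_i$. For $C^\infty$ tasks, Theorem 1 is unchanged, and every consistent loss has the form in Theorem 3 near each point of a dense open set.

### 4.4 Separable and Nonseparable Cases

**Case N1: multi-label logistic regression.** By (1), the losses of a task with a design span a finite-dimensional space. A task of infinite-dimensional span therefore enters every consistent loss only as $w_iL_i$.

For example, let $L_i=\log(1+e^{\theta_i\cdot\mathsf x})-\mathsf y_i\,\theta_i\cdot\mathsf x$ on $\Theta_i=\mathbb R^d$, with $|\mathsf x|\le1$ and $\mathsf y\in\{0,1\}^k$. Let $\mathcal P$ consist of all laws with $\mathbb E\,\mathsf x\mathsf x^\top\succ0$. Then (A1) is standard, and (A2) follows by perturbing $\mathbb E[\mathsf y_i\mid\mathsf x]$ linearly in $\mathsf x$. For (A3), flipping labels shows that a linear relation cannot involve the gradients, and the entries of $\mathsf x\mathsf x^\top$ are independent. The $\theta_i$-derivatives at $0$ include monomials of arbitrarily high degree, so the span is infinite-dimensional. Only weighted sums are consistent.

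**Case Y1: least squares.** For regressions on common covariates, $M(z_iz_j)$ is the product of two residuals, and balanced means constant. The classical matrix-weighted losses are therefore the only consistent ones.

**Case Y2: coupling through a third task.** Let $\mathcal P$ consist of the laws of $(\mathsf x,\mathsf y,\mathsf v,\mathsf w)\in\mathbb R^4$ with finite, nonsingular covariance. Put

$$r_1=\mathsf y-\alpha_1-\beta_1\mathsf x,\qquad r_2=\mathsf v-\alpha_2-\beta_2\mathsf x,\qquad r_3=\mathsf w-\alpha_3-\beta_3\mathsf y.$$

Take $L_2=r_2^2$, $L_3=r_3^2$, and $L_1=r_1^2/\beta_1$ with $\beta_1>0$. The last is reduced major axis regression (Samuelson, 1942).

The risks are convex with definite Hessians at stationary points, which gives (A1). The gradients are independent polynomials that vanish on the line $r_1=r_2=r_3=0$. On that line the second derivatives of each task span the quadratic polynomials, which gives (A3). For (A2), the gradients and the constant $1$ are independent, so the expected gradient is an open map of the moments. It vanishes when $\mathsf x,\mathsf y$ are independent with means $0,\alpha_1$ and variances $1,\beta_1^2$, and $r_2,r_3$ are independent centered noises.

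Task 1 has two designs, those of the covariates $(1,\mathsf x)$ and $(1,\mathsf y)$, so the design graph is the path $2-1-3$. By Theorem 3, the consistent losses are, up to a constant, the positive semidefinite quadratic forms in $(r_1,r_2,r_3)$, with $\theta$-dependent weights, in which the coefficients of

$$\mathsf{xy},\quad\mathsf{yv},\quad\mathsf{xw},\quad\mathsf v^2,\quad\mathsf{vw},\quad\mathsf w^2$$

do not depend on $\theta$. For tasks 1 and 2 alone, this family is

$$\frac{w_1-\gamma\beta_2}{\beta_1}\,r_1^2+2\gamma\,r_1r_2+w_2\,r_2^2 .$$

It is strictly consistent on any box where $w_2>0$ and $w_2(w_1-\gamma\beta_2)>\gamma^2\beta_1$. Tasks 2 and 3 alone admit only weighted sums. With task 1 present, a term $r_2r_3$ becomes possible.

## 5. Conclusion

We determined all consistent joint losses for vector-valued tasks under (A1)–(A3). Cross terms occur only along chains of tasks with shared quadratic designs. The main limitation is (A3), which excludes tasks with structured Hessians, such as a multivariate mean or a quantile paired with its expected shortfall. Our proofs also use $d_i\ge2$ throughout, so they do not address the scalar conjecture of Frongillo & Kash.

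---

# Supplement

## S1. Separability Theory

### S1.1 Preliminaries

Let $E=\mathbb R^d$ with $d\ge2$. Products of vectors are taken in the polynomial ring $\operatorname{Sym}E$. We use four elementary facts.

- **(F1)** If a nonzero $Z\in E$ divides $XY$, then $X$ or $Y$ is a multiple of $Z$.
- **(F2)** A homogeneous polynomial map $B$ with $B(X)\in\mathbb RX$ for all $X$ equals $s(X)X$ for a polynomial $s$. This follows from $X_aB_b=X_bB_a$.
- **(F3)** A smooth family of nonzero squares in $\operatorname{Sym}^2E$ locally has a smooth square root, unique up to sign.
- **(F4)** Suppose finitely many smooth $W$-valued functions on a connected open set are pointwise independent, and their derivatives lie in their span. Then the span is constant. Indeed, their values on any signed measure solve a linear ODE along curves, so their annihilator is constant.

Let $n=\sum_id_i$. Let $T_i$ be the span of the first partials of $L_i$ at $\theta_i$, and put $T=\bigoplus_iT_i$. By (A3), the map

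$$\Pi_i:\operatorname{Sym}^2\mathbb R^{d_i}\to W/T,\qquad XY\mapsto D^2L_i(X,Y),$$

is injective. A *section* is a smooth map $\sigma$, with values in a finite-dimensional subspace of $\operatorname{span}\mathcal P$, such that $\sigma(\theta)\in\mathcal P_\theta$.

**Lemma S1.** *Near any $\theta^0$ there are a section $p$ and smooth signed measures $\xi_1,\dots,\xi_n$ with $\langle\partial_\mu L_+,\xi_\nu\rangle=\delta_{\mu\nu}$, such that for every $q\in\mathcal P$ and all small $\epsilon>0$,*

$$p_q=(1-\epsilon)p+\epsilon\Big(q-\sum_\nu\partial_\nu L_+(\cdot,q)\,\xi_\nu\Big)$$

*is a section. An element of $W$ vanishes on $\mathcal P_\theta$ if and only if it lies in $T$.*

*Proof.* By (A2), choose $q_0,\dots,q_n\in\mathcal P$ whose gradients at $\theta^0$ form a simplex with $0$ in its interior. For nearby $\theta$, let $p(\theta)$ be their convex combination with zero gradient, and solve for $\xi_\nu(\theta)$ in $\operatorname{span}\{q_a-q_0\}$. The weights of $p$ are locally bounded below, so $p_q\in\mathcal P$ for small $\epsilon$. Its gradient is zero by construction.

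If $w$ vanishes on $p(\theta)$ and all $p_q(\theta)$, then $w=\sum_\nu\langle w,\xi_\nu\rangle\,\partial_\nu L_+\in T$. The converse is immediate. ∎

Thus (2) is equivalent to $\Pi_i(X^2)=\Pi_j((CX)^2)$ for all $X$. Locking is transitive, and $C$ is unique up to sign. On an open set of locked points, the products $(CX)(CY)$ are smooth, so by (F3) $C$ can locally be chosen smooth.

Let $\mathcal A_\theta$ be the space of $n\times n$ matrices $A$ such that $\nabla^2L_+(\theta,p)A$ is symmetric for all $p\in\mathcal P_\theta$. In blocks, this condition reads

$$\Pi_i(X\cdot A_{ij}Y)=\Pi_j(Y\cdot A_{ji}X). \tag{4}$$

**Lemma S2.** *For $A\in\mathcal A_\theta$, each $A_{ii}$ is scalar. For $i\ne j$, the pair $(A_{ij},A_{ji})$ ranges over a space of dimension at most one. If it is nonzero, both blocks are invertible and $i,j$ are locked. Moreover, a symmetric bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $B(X,\cdot)\in\mathcal A_\theta$ for all $X$ is zero.*

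*Proof.* If linear maps $R,R'$ satisfy $X'\cdot RX=X\cdot R'X'$ for all $X,X'$, then $R$ is scalar by (F1) and (F2). This proves the claim for $A_{ii}$.

For two solutions $A,A'$ of (4),

$$\Pi_i(X'\cdot A_{ij}A'_{ji}X)=\Pi_j(A'_{ji}X\cdot A_{ji}X')=\Pi_i(X\cdot A'_{ij}A_{ji}X'),$$

so $A_{ij}A'_{ji}$ is scalar. Taking $A'=A$ gives $A_{ij}A_{ji}=\lambda I$ and $\lambda\Pi_i(X^2)=\Pi_j((A_{ji}X)^2)$.

The Hessians at $p\in\mathcal P_\theta$ are positive definite. Hence the two blocks vanish together by (4), and otherwise $\lambda>0$. In the latter case, exchanging $i$ and $j$ shows that both blocks are invertible, and $A_{ji}/\sqrt\lambda$ is a lock. Also $A'_{ji}$ is then a multiple of $A_{ij}^{-1}$, which gives the dimension bound.

For the last claim, fix $X$ in block $l$ and let $Y$ range over block $i$. The $j$th component of $B(Y,X)$ is a multiple of a fixed vector, because the $(j,l)$ blocks of $\mathcal A_\theta$ span at most one dimension. By symmetry of $B$, the $(j,i)$ block of $B(X,\cdot)$ has rank at most one. It is zero or invertible, and $d_i\ge2$, so it is zero. ∎

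### S1.2 Proof for Theorem 1

Call a smooth loss *admissible* if $DL=DL_+\circ A$ for a matrix function $A$. Then $A$ is unique and smooth, and $\nabla^2L(\theta,p)=\nabla^2L_+(\theta,p)A(\theta)$ for $p\in\mathcal P_\theta$. Theorem 1 follows from this stronger statement:

> Every consistent loss is admissible. Every admissible loss has $A(\theta)\in\mathcal A_\theta$, and is constant if $A$ vanishes at one point.

**Step 1: local integrability.** Let $L$ be consistent, and use the simplex $\Delta=\operatorname{conv}(q_0,\dots,q_n)$ of Lemma S1. Differentiating $\nabla L_+(\theta,p(\theta))=0$ shows that $p(\theta)$ is a local diffeomorphism into $\Delta$.

The Bayes risk $\inf_{\theta'}L(\theta',\cdot)$ is concave, and $L(\theta,\cdot)|_\Delta$ is a supporting affine function at $p(\theta)$. Hence each $L(\cdot,q_a)$ is locally bounded and almost everywhere continuous. Replacing $q_0$ by $(1-\epsilon)q_0+\epsilon q$ gives the same for every $q\in\mathcal P$.

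**Step 2: Osband's principle in the sense of distributions.** For a section $\sigma$, put $R=\langle L,\sigma\rangle$. Consistency gives

$$\langle L(\theta'),\sigma(\theta')-\sigma(\theta)\rangle\le R(\theta')-R(\theta)\le\langle L(\theta),\sigma(\theta')-\sigma(\theta)\rangle .$$

So $R$ is locally Lipschitz and $DR=\langle L,D\sigma\rangle$ almost everywhere. By the product rule, $\langle DL,\sigma\rangle=0$ as a Schwartz distribution. Applying this to $p$ and $p_q$ gives $DL=DL_+\circ A$, where $A_{\nu\mu}=\langle\partial_\mu L,\xi_\nu\rangle$ are distributions.

**Step 3: a closed first-order system.** This step also applies to any admissible loss. Symmetry of mixed derivatives gives

$$DL_+\big[(\partial_YA)X-(\partial_XA)Y\big]=D^2L_+(X,AY)-D^2L_+(Y,AX). \tag{5}$$

Pairing with a section kills the left side. So $A$ satisfies linear equations with smooth coefficients, and by Lemma S1 these equations define $\mathcal A_\theta$ at each point.

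Choose finitely many of them that are independent at $\theta^0$ and cut out $\mathcal A_{\theta^0}$. Near $\theta^0$ they define a smooth vector bundle. In a frame $A^\alpha$ of this bundle, $A=\sum_\alpha m_\alpha A^\alpha$ with distributions $m_\alpha$.

Pairing (5) with the $\xi_\nu$ expresses

$$\sum_\alpha\big[(\partial_Ym_\alpha)A^\alpha X-(\partial_Xm_\alpha)A^\alpha Y\big]$$

as a linear function of $m$ with smooth coefficients. By the last part of Lemma S2, this expression is injective in $Dm$ at $\theta^0$, and hence nearby. Therefore $\partial_\mu m=\Omega_\mu m$ for all $\mu$, with smooth matrices $\Omega_\mu$.

Bootstrapping in local Sobolev spaces shows that $m$ is smooth. By ODE uniqueness the zero set of $A$ is open, and it is also closed. Since $\Theta$ is connected, $A$ vanishes everywhere if it vanishes once.

**Step 4: exceptional points.** Each $L(\cdot,q)$ now agrees almost everywhere with a smooth function. The Bayes risks in Step 1 are therefore $C^1$ near $p(\theta^0)$. Their supporting affine functions are unique, so the agreement holds everywhere. ∎

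### S1.3 Proof for Theorem 2

For a linear form $a$ on $E$ and small $u\in E$, put

$$\rho=1-a(u),\qquad x=u/\rho,\qquad F_a(u)=u^2/\rho=\rho x^2 .$$

Then $Dx\,X=(X+a(X)x)/\rho$. For any smooth $h$, direct differentiation gives

$$D^2_u[\rho\,h(x)](X,X)=\rho\,D^2h(x)(Dx\,X,Dx\,X),\qquad DF_a(u)w=2xw+a(w)x^2. \tag{6}$$

In particular, $D^2F_a(X,X)=2(J_aX)^2$, where $J_aX=\rho^{-1/2}(X+a(X)x)$.

**Lemma S3 (One task).** *Let $F$ be a smooth $\operatorname{Sym}^2E$-valued map near $0\in E$, with $F(0)=0$ and $DF(0)=0$. Suppose $D^2F(u)(X,X)=2(J(u)X)^2$, with $J$ smooth and $J(0)=I$. Then $F=F_a$ near $0$ for some $a$.*

*Proof.* Write $(\partial_ZJ)X=JB(Z,X)$. Symmetry of $D^3F$ gives

$$Z\cdot B(X,X)=X\cdot\big(2B(Z,X)-B(X,Z)\big).$$

By (F1) and (F2), $B(X,X)=3b(X)X$ for a linear form $b$ depending on $u$. Hence $2B(Z,X)-B(X,Z)=3b(X)Z$. Exchanging $X$ and $Z$ and solving gives $B(Z,X)=b(Z)X+2b(X)Z$. For the columns of $J$, this reads

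$$\partial_kJ_i=b_kJ_i+2b_iJ_k .$$

Put $\beta_{il}=\partial_lb_i-2b_ib_l$. The identity $\partial_l\partial_kJ_i=\partial_k\partial_lJ_i$ becomes

$$(\beta_{kl}-\beta_{lk})J_i+2\beta_{il}J_k-2\beta_{ik}J_l=0 .$$

Taking $i=k\ne l$ gives $\beta_{kk}=0$ and $3\beta_{kl}=\beta_{lk}$. Exchanging $k$ and $l$ then gives $\beta=0$.

So $(F,DF,J,b)$ solves a closed first-order system and is determined near $0$ by $b(0)$. The map $F_a$ satisfies the hypotheses and has $b(0)=a/2$. ∎

The next two lemmas use only smoothness, (A3), and locking in the form $\Pi_1(X^2)=\Pi_2((CX)^2)$. They therefore remain valid after dividing $W$ by the gradient spaces of other tasks whose parameters are frozen.

**Lemma S4 (Two tasks).** *Suppose two tasks are locked modulo $T_1+T_2$ near a base point. Then there are local coordinates $u,v$ centered there and a subspace $W_0\cong E\oplus E\oplus\operatorname{Sym}^2E$ of $W$ such that*

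$$L_1-L_1(0)=(u,0,F_{a_1}(u)),\qquad L_2-L_2(0)=(0,v,F_{a_2}(v)). \tag{7}$$

*Proof.* **Step 1: normal coordinates.** The space $T_1(\theta_1)+T_2(0)+\operatorname{span}D^2L_2(0)$ contains $D^2L_1(\theta_1)$ by locking. By (F4) it is a constant space $W_0$, so it contains $L_1-L_1(0)$. Exchanging the tasks gives the same space, which thus also contains $L_2-L_2(0)$.

Change $\theta_2$ linearly so that $C=I$ at the base point. There, write

$$D^2L_1(X,X)-D^2L_2(X,X)=DL_1\,\kappa_1(X)+DL_2\,\kappa_2(X).$$

Identify the first two summands of $W_0$ through $DL_1(0)$ and $DL_2(0)$, and the third through $2X^2\mapsto D^2L_1(X,X)-DL_1\kappa_1(X)$. Use the first component of $L_1$ and the second component of $L_2$ as coordinates. Dropping constants,

$$L_1=(u,e(u),F_1(u)),\qquad L_2=(f(v),v,F_2(v)),$$

where $e$, $f$, $F_1-u^2$ and $F_2-v^2$ have zero 2-jet at the origin.

The projection onto the third summand along $T_1+T_2$ is $(\alpha,\beta,\gamma)\mapsto\gamma-P\alpha-Q\beta$, where $P+Q\,De=DF_1$ and $P\,Df+Q=DF_2$. With $Y=C(u,v)X$, locking reads

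$$D^2F_1(X,X)-Q\,D^2e(X,X)=D^2F_2(Y,Y)-P\,D^2f(Y,Y). \tag{8}$$

At $v=0$ we have $Q=0$ and $P=DF_1$, so (8) gives $D^2F_1(X,X)=2Y^2$. By Lemma S3, $F_1=F_{a_1}$ and $C(u,0)=J_{a_1}(u)$. By symmetry, $F_2=F_{a_2}$. It remains to show $e=f=0$.

**Step 2: one derivative along the second task.** Differentiate (8) in $v$ at $v=0$, in direction $Z$. There $(\partial_ZQ)\beta=2Z\beta$. The term $D^2F_2(Y,Y)$ is twice a square, so its derivative is divisible by $Y$. With $x=u/(1-a_1(u))$, (6) gives

$$2Z\cdot D^2e(u)(X,X)\equiv2xw+a_1(w)x^2\pmod Y,\qquad w=D^3f(0)(Z,Y,Y). \tag{9}$$

Fix $Y\ne0$ and take $Z=Y$. The right side is then divisible by $Y$ for all small $x$. Separating the terms linear and quadratic in $x$ shows that $w\in\mathbb RY$ and $a_1(w)=0$. By (F2),

$$D^3f(0)(Y,Y,Y)=6s(Y)Y$$

for a quadratic form $s$, and either $s=0$ or $a_1=0$. By symmetry, $D^3e(0)(X,X,X)=6s'(X)X$ for a quadratic form $s'$.

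**Step 3: $s=0$.** Suppose $s\ne0$. The construction in Step 1 depends smoothly on the base point. So $s\ne0$, and hence $a_1=0$, at all nearby base points.

When $a_1=0$ we have $C(u,0)=I$. Thus, with $\theta_2$ fixed, the vector-valued one-form $X\mapsto CX$ is closed in $\theta_1$, a property that does not depend on coordinates. It holds at every nearby base point. In our original coordinates, $(\partial_UC)X$ is therefore symmetric in $U,X$ for all small $(u,v)$, where $\partial_U$ differentiates in $u$.

Now differentiate (8) at the origin, in $v$ along $Z$ and in $u$ along $U$:

$$-2Z\cdot D^3e(U,X,X)=4X\cdot(\partial_U\partial_ZC)X-2U\cdot D^3f(Z,X,X).$$

Polarization gives $D^3f(Z,X,X)=2s(X)Z+4s(Z,X)X$, and likewise for $e$. Reducing modulo $X$ shows that $s'=s$. Cancelling $X$ then yields

$$(\partial_U\partial_ZC)X=2s(Z,X)U-2s(U,X)Z .$$

Symmetry in $U,X$ forces $s(Z,X)U=s(Z,U)X$. Since $d\ge2$, this gives $s=0$, a contradiction.

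**Step 4: $e=f=0$.** Now $w=0$ in (9), so $D^2e(u)(X,X)$ is a multiple of $Y=J_{a_1}(u)X$. Write $e=\rho\,h(x)$. By (6), $D^2h(x)(Y,Y)\in\mathbb RY$ for all small $x$ and all $Y$.

Differentiating and using (F2) gives $D^3h(Z,Y,Y)=\kappa(Z,Y)Y$ with $\kappa$ bilinear. Polarizing in the last two arguments gives

$$2D^3h(Y,Z,Y)=\kappa(Y,Z)Y+\kappa(Y,Y)Z .$$

Comparing the two formulas for $Z\notin\mathbb RY$ gives $\kappa(Y,Y)=0$. Hence $D^3h(Y,Y,Y)=0$ for all $Y$, so $D^3h=0$. Since $h$ has zero 2-jet at $0$, it vanishes. Thus $e=0$, and $f=0$ by symmetry. ∎

**Extension to all of $\Theta_i$.** For the original analytic tasks, $L_1-L_1(0)$ lies in $W_0$ on all of $\Theta_1$. The identities $e=0$ and $(1-a_1(u))F_1=u^2$ extend as well. The factor $1-a_1(u)$ cannot vanish, since that would force $u=0$.

By (A1) and (A2), $L_1$ is an injective immersion. It is a smooth function of $u$, so $u$ and $x$ are global charts, and

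$$L_1-L_1(0)=\frac{(x,0,x^2)}{1+a_1(x)}. \tag{10}$$

The same holds for $L_2$, so the two tasks share the design $(0,0,x^2)$. Conversely, differentiating (1) twice gives $\ell\,D_x^2L_i\equiv2\Sigma$ modulo $T_i$. Tasks that share a design are therefore locked as a pair.

**Lemma S5 (Fixed forms).** *In the situation of (7), let $\Sigma$ be a fixed $W$-valued quadratic form on $E$. Suppose that for every small $(u,v)$ it agrees modulo $T_1+T_2$ with $X\mapsto\Pi_1(X^2)$, up to an invertible linear substitution. Then, after one such substitution,*

$$\Sigma(X)=(t_1(X)X,\ t_2(X)X,\ X^2),$$

*where $t_i\in\{0,-a_i\}$ and at least one $t_i$ is zero.*

*Proof.* The hypothesis at the origin lets us write $\Sigma(X)=(\tau_1(X),\tau_2(X),X^2)$. Put $y=v/(1-a_2(v))$. By (6), the projection of $\Sigma(X)$ along $T_1+T_2$ is

$$X^2-2x\tau_1-a_1(\tau_1)x^2-2y\tau_2-a_2(\tau_2)y^2 .$$

By hypothesis this is a square. For $X\ne0$, (F3) gives a smooth root $\eta(x,y)$ with $\eta(0)=X$.

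The first-order terms show that $X$ divides $x\tau_1$ and $y\tau_2$ for all $x,y$. So $\tau_i=t_i(X)X$ with linear forms $t_i$, and $\eta=X-t_1x-t_2y+\cdots$. The second-order terms give

$$(t_1x+t_2y)^2\equiv-t_1a_1(X)x^2-t_2a_2(X)y^2\pmod X .$$

Thus $t_1t_2=0$ and $t_i(t_i+a_i)=0$ as polynomials in $X$, which proves the claim. ∎

*Proof of Theorem 2.* Work on a small box with smooth locks $C_{ji}$. Put

$$\Delta_{ij}(X)=D^2L_i(X,X)-D^2L_j(C_{ji}X,C_{ji}X)\ \in\ \bigoplus_lT_l .$$

Say that $l\notin\{i,j\}$ *separates* $i$ from $j$ if the $T_l$-component of $\Delta_{ij}$ is nonzero. This does not depend on the coordinates used for each task. Shrink the box so that each such component vanishes everywhere or nowhere.

Locks compose up to sign, so $\Delta_{ij}(X)+\Delta_{jm}(C_{ji}X)=\Delta_{im}(X)$. Hence not being separated by $l$ is an equivalence relation on the tasks other than $l$. We claim:

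$(\ast)$ *For distinct $i,l,m$, if $m$ separates $i$ from $l$, then $l$ does not separate $i$ from $m$.*

To see this, freeze all tasks except $l$ and $m$, and divide $W$ by their gradient spaces. Lemma S4 puts the pair $(l,m)$ in the form (7). The fixed form $\frac12D^2L_i(\theta_i)$ satisfies the hypothesis of Lemma S5. In its notation, $l$ separates $i$ from $m$ exactly when $t_1\ne0$, and $m$ separates $i$ from $l$ exactly when $t_2\ne0$. One of the two is zero, which proves $(\ast)$.

Now suppose $l$ separates $i$ from $j$, and let $m$ separate $i$ from $l$. By $(\ast)$, $l$ does not separate $i$ from $m$. So $m\ne j$, and $l$ separates $j$ from $m$. By $(\ast)$ again, $m$ does not separate $j$ from $l$. Hence $m$ separates $i$ from $j$.

The pair $(i,l)$ therefore has strictly fewer separators than $(i,j)$, and by symmetry so does $(l,j)$. By induction, any two tasks are joined by a chain of pairs without separators. Each such pair is locked modulo its own two gradient spaces, so it shares a design by Lemma S4 and (10). ∎

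### S1.4 Proofs for Proposition 1 and Theorem 3

*Proof of Proposition 1.* Each task $i\in G$ has a neighbor, so by (10) it can be written as

$$L_i=c_i+\frac{\Sigma_i(x)+b_i(x)}{1+a_i(x)} .$$

On $V_i=E\oplus\mathbb R$, with points $(x,x_0)$, define

$$\varepsilon_i=x_0(x_0+a_i(x)),\qquad M_i=\Sigma_i(x)+x_0b_i(x)+\varepsilon_ic_i,\qquad z_i=\frac{(x,1)}{\sqrt{1+a_i(x)}} .$$

Regard the quadratic forms $\varepsilon_i$ and $M_i$ as linear maps on $\operatorname{Sym}^2V_i$. Then $\varepsilon_i(z_i^2)=1$ and $M_i(z_i^2)=L_i$.

Any design of task $i$ satisfies the hypothesis of Lemma S5 modulo $T_i$ alone, so it has $t_2=0$. Up to a linear substitution, it is therefore the restriction of $M_i$ to $\{x_0=0\}$ or to $\{x_0=-a_i(x)\}$. On either hyperplane $U$ the form $\varepsilon_i$ vanishes, so $V_i=U\oplus\mathbb Rz_i$.

Order $G$ so that each task after the first shares a design with an earlier one. Attach the spaces $V_i$ one at a time, identifying the two hyperplanes that carry the shared design. Each step adds one dimension. The forms agree on the common hyperplane, so they extend to the enlarged space, with the unspecified mixed terms chosen arbitrarily. This produces $V$, of dimension $d+g$, and $M$.

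If $V_i$ and $V_j$ are attached along $U$, then $V_i+K=U+K=V_j+K$. Hence $V=V_i+K$ for every $i$. Counting dimensions gives $\dim K=g$ and $V_i/\mathbb Rz_i\cong V/K$. This proves the claim about $Dz_i$.

The squares $z_i(\theta_i)^2$ span $\operatorname{Sym}^2V_i$, so $N=\sum_i\ker\varepsilon_i$. Each summand has dimension $\binom{d+1}2+d$. Each summand after the first shares $\operatorname{Sym}^2U$ with an earlier one. Thus $\dim N\le\binom{d+1}2+gd$.

On the other hand, $N+\operatorname{Sym}^2K$ contains every $\operatorname{Sym}^2V_i$. Since $V=V_i+K$, it contains every $z_iV$, and hence all of $\operatorname{Sym}^2V$. Finally,

$$\dim\operatorname{Sym}^2V=\binom{d+1}2+gd+\binom{g+1}2 ,$$

so the sum is direct. ∎

*Proof of Theorem 3.* **Step 1: the losses $L_S$.** Fix a component with $g\ge2$ and a point $\theta^*$. Let $\pi:V\to V/K(\theta^*)$ be the quotient map. By (3), the induced map $N\to\operatorname{Sym}^2(V/K)$ is onto, so its kernel $N\cap KV$ has dimension $gd$.

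This kernel contains the $gd$ first partials of the $z_i^2$. They are independent in $KV/\operatorname{Sym}^2K\cong K\otimes(V/K)$, so they form a basis of it.

For balanced $S$, the derivatives of $\sum S_{ij}z_iz_j$ lie in $N\cap KV$. Applying $M$ shows that $L_S$ is admissible, with $A$ supported on the block $G\times G$.

For $p\in\mathcal P_{\theta^*}$, the functional $\langle M(\cdot),p\rangle$ vanishes on $N\cap KV$. On $N$ it is therefore induced by a symmetric bilinear form $H_p$ on $V/K(\theta^*)$. This gives the exact identity

$$L_S(\theta,p)-L_S(\theta^*,p)=\sum_{i,j}S_{ij}(\theta)\,H_p\big(\pi z_i(\theta_i),\pi z_j(\theta_j)\big). \tag{11}$$

Since $\pi z_i(\theta_i^*)=0$, the Hessian at $\theta^*$ is $2S(\theta^*)\otimes H_p$ in the coordinates $\pi Dz_i$. Taking $S\equiv I$ and using (A1) shows that $H_p\succ0$.

**Step 2: there are no others.** Let $L$ be consistent, and hence admissible. Choose a box on which each block $A_{ij}$ vanishes everywhere or nowhere, and fix $\theta^0$ in it. Let $G'$ be a component of the graph of nonzero blocks.

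Freezing the tasks outside $G'$ gives an admissible loss for the subfamily $G'$. By Lemma S2 and transitivity, all pairs in that subfamily are locked on a box. By Theorem 2, $G'$ lies in one component of the design graph. So $A(\theta^0)$ is block diagonal with respect to the design components.

By Lemma S2, such elements of $\mathcal A_{\theta^0}$ form a space of dimension at most $\sum_G\binom{|G|+1}2$. The families $(S_G)$ of balanced matrices form a space of exactly this dimension. By the Hessian formula in Step 1, the map sending $(S_G)$ to the matrix $A(\theta^0)$ of $\sum_GL_{S_G}$ is injective, so it is onto.

Thus some $\sum_GL_{S_G}$ has the same matrix as $L$ at $\theta^0$. By Section S1.2, the difference is constant.

**Step 3: positivity.** For isolated tasks the conditions are immediate. For the other components, consistency makes the Hessian $2S(\theta^*)\otimes H_p$ positive semidefinite, so $S\succeq0$ everywhere. Conversely, $S\succeq0$ makes (11) nonnegative.

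If $S(\theta)\succ0$, then (11) vanishes only when every $\pi z_i(\theta_i)=0$. By the case $S\equiv I$ and (A1), this means $\theta_G=\theta_G^*$. So positive definiteness gives strict consistency.

If $S(\theta)$ is singular, then $\sum S_{ij}z_iz_j\in\operatorname{Sym}^2K'$ for a proper subspace $K'\subset K(\theta)$. By Proposition 1, the map $\theta_G\mapsto K(\theta)$ is a local diffeomorphism into the Grassmannian of $g$-planes in $V$. So some $\theta^*\ne\theta$, differing from $\theta$ only in $G$, has $K'\subset K(\theta^*)$. Then (11) vanishes, and consistency is not strict. ∎

*Proof of Corollary 1.* The first claim is Theorem 3 with all tasks isolated. For the second, choose a balanced $S'$ with a nonzero off-diagonal entry at some point of the box. For small $\epsilon>0$, the balanced matrix $I+\epsilon S'$ is positive definite on the box. Add the losses of the tasks outside its component. The result is strictly consistent by (11), and it has a nonzero mixed Hessian block, so it is not separable. ∎

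### S1.5 Comparisons with Existing Characterizations

**Frongillo & Kash (2015).** For ratios of expectations, all Hessians on a level set are proportional, and the consistent losses are indexed by a convex function. Under (A3) the Hessians span all symmetric matrices, and the consistent losses form a finite-dimensional family. None of the couplings in Theorem 3 is therefore covered by their characterization.

**Fissler & Ziegel (2016).** Their separability theorem assumes a smooth joint loss and scalar tasks whose curvatures can be varied one at a time. The direct vector analogue of that assumption excludes (2), and separability of smooth losses then follows from Lemma S2. Theorems 2 and 3 resolve the remaining case, which contains every nonseparable loss.
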